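\documentclass[12pt]{article}

\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[authoryear,round]{natbib}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\con}{\mathrm{con}}
\newcommand{\lex}{\mathrm{lex}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}

\title{The structure of stationary, anonymous social welfare functions: a representation theorem and a conflict with the transfer principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the social welfare orders on infinite utility streams that are stationary, finitely anonymous and representable by a real-valued function, assuming neither continuity nor any Pareto axiom.
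They are the lexicographic combinations of a sequence of undiscounted sums, defined by the recursion $V(a,x)=u(a)+V(x)$, in which each sum splits only countably many of the classes of streams left tied by its predecessors.
The weights $u(a)$ are either real numbers or elements of a countable ordered group; in the second case the sum is a headcount.
For utilities in $[0,1]$, adding monotonicity and restricted dominance forces every stream that converges to a level outside a countable set to be ranked by headcounts alone.
Thus the thresholds in the example of \citet{DLR2026} cannot be avoided.
For utilities in $(0,1)$, stationarity and the weak Pigou--Dalton principle force a real-valued social welfare function to be finitely anonymous and, if it is monotone, to rank changes affecting finitely many generations by an undiscounted sum of concave utilities, where the utility function may depend on the tail of the stream.
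Finally, no real-valued social welfare function on $[0,1]^{\N}$ satisfies stationarity, restricted dominance and the weak Pigou--Dalton principle.

\noindent \emph{Keywords:} \texttt{Anonymity,}\; \texttt{Pigou--Dalton Principle,}\; \texttt{Restricted Dominance,}\; \texttt{Social Welfare Function,}\; \texttt{Stationarity.}

\noindent \emph{Journal of Economic Literature} Classification Numbers:
\texttt{D63,}\; \texttt{D71,}\; \texttt{D90.}
\end{abstract}

\section{Introduction}\label{sec:1}

In this paper we ask which real-valued social welfare functions (SWFs) on infinite utility streams are both stationary, in the sense of \citet{Koopmans1960}, and impartial between generations.
\citet[Proposition 2]{ABM2021} prove that no monotone SWF satisfies stationarity, finite anonymity, restricted dominance and a mild continuity requirement called limited discontinuity.
They conjecture that the last requirement is superfluous.
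\citet{DLR2026} refute the conjecture with a SWF that counts the generations below each rational threshold and compares the counts lexicographically.

Their example has an unattractive feature.
It lets any finite number of very poor generations suffer a fixed loss so that one better-off generation may cross a threshold by an arbitrarily small margin.
Whether stationarity really conflicts with equity therefore turns on a further question:

\medskip
\emph{What do all the stationary and anonymous SWFs look like, and can one that satisfies restricted dominance avoid such judgments?}
\medskip

We answer the first part with a representation theorem (Proposition \ref{P1}).
On an arbitrary utility domain, a social welfare order is stationary, finitely anonymous and representable if and only if it applies, lexicographically, a sequence of \emph{headcounts} and \emph{Ramsey sums}, each of which splits only countably many classes of previously tied streams.
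Both kinds of criteria are undiscounted sums.
A headcount sorts utility levels into countably many brackets and weights each generation by its bracket.
A Ramsey sum uses an arbitrary real-valued utility function.

The answer to the second part is negative.
With utilities in $[0,1]$, monotonicity and restricted dominance leave the Ramsey sums no role at convergent streams, apart from countably many exceptional limits, and judgments of the kind just described must occur (Proposition \ref{P2}).

We then replace anonymity by the weak Pigou--Dalton principle, which asks only that a transfer from a richer to a poorer generation should not lower welfare.
We prove that
\begin{center}
\emph{no SWF on $[0,1]^{\N}$ satisfies stationarity, restricted dominance\\ and the weak Pigou--Dalton principle.}
\end{center}
This requires no continuity, no monotonicity and no anonymity.
Restricted dominance can in fact hold at only countably many levels, and every countable set of positive levels can occur (Proposition \ref{P3}).
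A key step is that, for utilities in $(0,1)$, a stationary SWF satisfying the transfer principle is automatically finitely anonymous (Lemma \ref{L5}).
If it is also monotone, then it ranks changes that affect finitely many generations by an undiscounted sum of concave utilities, as in \citet{Ramsey1928}.
The utility function, which may be constant, is selected from a countable list by the tail of the stream (Proposition \ref{P4}).

The representation result closest to ours is that of \citet{Pivato2014}.
He shows that a separable, permutation-invariant order ranks profiles differing in finitely many coordinates by sums in an ordered abelian group, and we take the idea of group-valued weights from there.
Our axioms allow trade-offs to vary with the tail, our representation covers all pairs of streams, and the restriction to countable groups and the real line expresses what numerical representability adds.
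The proof uses H\"older's theorem and the convex blocks familiar from ordered permutation groups \citep{Glass1981}, together with the counting of disjoint intervals used by \citet{BasuMitra2003}.
\citet{DL2026} construct further stationary and anonymous SWFs on restricted domains; Proposition \ref{P1} applies to all of them.

For finite populations, \citet{AMV2022} characterize the headcount with a single threshold.
\citet{NakadaSakamoto2024} show that thresholds arise when anonymity, strong Pareto, separability and a transfer or convexity axiom are imposed without continuity.
\citet{AKZ2022a,AKZ2022b} study sensitivity and utilitarian criteria under strong anonymity, using continuity conditions.
\citet{HSSX2008} and \citet{Alcantud2013} obtain impossibility results for the \emph{strict} transfer principle, while \citet{Sakamoto2012} shows that a SWF can combine that principle with a weak form of efficiency when stationarity is not required.
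The weak principle used here is much less demanding, since it allows complete indifference to inequality.

Section \ref{sec:2} gives the axioms, and Section \ref{sec:3} proves the representation theorem.
Section \ref{sec:4} shows that thresholds are necessary.
Section \ref{sec:5} treats the transfer principle, and Section \ref{sec:6} concludes.
A routine construction is left to the appendix.

\section{Framework and definitions}\label{sec:2}

Let $Y$ be a non-empty subset of $\R$ and let $X=Y^{\N}$ be the set of utility streams.
We write $x\ge y$ when $x_t\ge y_t$ for all $t$, and $b_{\con}$ for the constant stream at level $b$.
A \emph{list} is a finite, possibly empty, sequence $w=(w_1,\ldots,w_k)$ in $Y$.
The stream that begins with $w$ and continues with $x$ is $(w,x)$.
The \emph{tails} of $x$ are the streams $\sigma^s x=(x_{s+1},x_{s+2},\ldots)$.
If $u$ maps $Y$ into an abelian group, we put $u(w)=u(w_1)+\cdots+u(w_k)$.
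Finite sets are regarded as countable.

A social welfare order (SWO) is a complete and transitive relation $\succsim$ on $X$, with strict part $\succ$ and indifference $\sim$.
A SWF is a function $W:X\to\R$.
It induces the SWO given by $x\succsim y\Longleftrightarrow W(x)\ge W(y)$, and a SWO that arises in this way is \emph{representable}.
A SWF satisfies an axiom when its induced SWO does.

\begin{definition}[Monotonicity]
If $x\ge y$, then $x\succsim y$.
\end{definition}

\begin{definition}[Finite and strong anonymity]
Finite anonymity requires $(x_{\pi(1)},x_{\pi(2)},\ldots)\sim x$ for every $x\in X$ and every permutation $\pi$ of $\N$ that moves finitely many dates.
Strong anonymity requires this for every permutation.
\end{definition}

\begin{definition}[Stationarity]
For all $a\in Y$ and $x,y\in X$,
\[
 x\succsim y\quad\Longleftrightarrow\quad (a,x)\succsim(a,y).
\]
\end{definition}

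\begin{definition}[Restricted dominance]
Restricted dominance holds \emph{at the level} $b\in Y$ if $b_{\con}\succ(a,b_{\con})$ for every $a\in Y$ with $a<b$.
The SWO satisfies restricted dominance if this holds at every level.
\end{definition}

\begin{definition}[Weak Pigou--Dalton principle]
We have $y\succsim x$ whenever there are dates $i,j$ such that
\[
 x_i<y_i<y_j<x_j,\qquad x_i+x_j=y_i+y_j,\qquad x_t=y_t\ \text{ for all } t\ne i,j.
\]
\end{definition}

An \emph{ordered group} is an abelian group with a translation-invariant total order.
It is \emph{Archimedean} if, whenever $\gamma>0$, every element is bounded above by some multiple $k\gamma$ with $k\in\N$.
We use two standard facts.
First, every Archimedean ordered group is isomorphic, as an ordered group, to a subgroup of $\R$ (H\"older's theorem; see \citealp[Chapter IV]{Fuchs1963}).
Second, since $\R$ is divisible, a homomorphism into $\R$ from a subgroup of an abelian group extends to the whole group.

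A subset of a totally ordered set is a \emph{lower set} if it contains every element lying below one of its members; \emph{upper sets} are defined symmetrically.
A subset is \emph{convex} if it contains every element lying between two of its members.
For an ordered group $\Gamma$, let $\widehat\Gamma$ be the collection of its lower sets, including $\emptyset$ and $\Gamma$.
Inclusion orders $\widehat\Gamma$ totally, and each translation $S\mapsto\gamma+S$ is a strictly increasing bijection of $\widehat\Gamma$.
For example, $\widehat\Z$ is a copy of $\Z\cup\{-\infty,\infty\}$.

\section{A representation theorem}\label{sec:3}

We begin with the building blocks of the representation.

\begin{definition}[Scores]\label{D:score}
A \emph{score} is a function $V$ on $X$, together with a \emph{weight} $u$ on $Y$, such that
\begin{equation}\label{eq:score}
 V(a,x)=u(a)+V(x)\qquad\text{for all } a\in Y,\ x\in X,
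\end{equation}
and which is of one of the following two kinds.
\begin{enumerate}
\item[(i)] A \emph{headcount} has $u:Y\to\Gamma$ and $V:X\to\widehat\Gamma$ for a countable ordered group $\Gamma$.
\item[(ii)] A \emph{Ramsey sum} has $u:Y\to\R$ and $V:X\to[-\infty,\infty]$.
Its \emph{domain} is the set of streams at which it is finite.
\end{enumerate}
\end{definition}

\noindent By \eqref{eq:score}, $V(w,x)=u(w)+V(x)$ for every list $w$.
In particular, the domain of a Ramsey sum is closed under adding and deleting initial lists.

The function $-|\{t:x_t<q\}|$ is a headcount with $\Gamma=\Z$.
For any real-valued $u\le0$, the series $\sum_t u(x_t)$ is a Ramsey sum.
Equation \eqref{eq:score} places no restriction on how a score compares streams that have no tail in common.
For instance, $\liminf_t x_t$ is a Ramsey sum with zero weight.
This freedom is needed, because every SWF with $W(a,x)=W(x)$ for all $a$ and $x$ is stationary and finitely anonymous.

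\begin{definition}[Hierarchy]
A sequence of scores $V_1,V_2,\ldots$ \emph{generates} the following SWO: $x\sim y$ if $V_n(x)=V_n(y)$ for all $n$, and $x\succ y$ if $V_n(x)>V_n(y)$ at the first $n$ at which the values differ.
The \emph{tie classes at stage $n$} are the level sets of $(V_1,\ldots,V_{n-1})$; at stage $1$ the only tie class is $X$.
The sequence is a \emph{hierarchy} if each $V_n$ is non-constant on only countably many of the tie classes at stage $n$.
\end{definition}

\noindent We write $u_n$ for the weight of $V_n$.
If $V_n$ is a headcount, its group is $\Gamma_n$; if it is a Ramsey sum, its domain is $D_n$.
The SWF of \citet{DLR2026} corresponds to the hierarchy $V_n(x)=-|\{t:x_t<q_n\}|$, where $(q_n)$ enumerates the rationals in $(0,1)$.

The hierarchy that we construct has some further properties, which are used in the applications.

\begin{definition}[Regular hierarchy]
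A hierarchy generating $\succsim$ is \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] Let $V_n$ be a headcount.
If $x\succsim y$, then $V_n(x)\ge V_n(y)$.
If $(w,x)\succsim(w',x)$ for all $x\in X$, then $u_n(w)\ge u_n(w')$.
\item[(R2)] Let $V_n$ be a Ramsey sum.
Then $D_n\ne\emptyset$, and if $V_n$ is the first score to differ on two streams, both streams lie in $D_n$.
\item[(R3)] For each Ramsey sum $V_n$ there is a headcount $V_m$ with two properties.
\begin{enumerate}
\item[(a)] For all $x\in D_n$ and all lists $w,w'$,
\[
 (w,x)\succsim(w',x)\quad\Longleftrightarrow\quad
 \bigl(u_m(w),u_n(w)\bigr)\ge_{\lex}\bigl(u_m(w'),u_n(w')\bigr).
\]
\item[(b)] There is a map $\beta:D_n\to\Gamma_m$ with $\beta(a,x)=u_m(a)+\beta(x)$ such that, for $x,y\in D_n$: if $x\succsim y$, then $\beta(x)\ge\beta(y)$; and if $x\succsim z\succsim y$ and $\beta(x)=\beta(y)$, then $z\in D_n$.
\end{enumerate}
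\end{enumerate}
\end{definition}

In Lemmas \ref{L1}--\ref{L3}, $W$ is a fixed stationary and finitely anonymous SWF.
Let $G$ be the free abelian group with one generator $[a]$ for each $a\in Y$, and put $[w]=[w_1]+\cdots+[w_k]$.
Adding $[a]$ stands for inserting a generation with utility $a$.
The first lemma enlarges the set of welfare levels so that generations can be removed as well as inserted.
Its proof is in the appendix.

\begin{lemma}\label{L1}
There are a totally ordered set $L$, an action $(p,g)\mapsto p+g$ of $G$ on $L$ by strictly increasing bijections, and a map $x\mapsto\bar x$ from $X$ to $L$ such that:
\begin{enumerate}
\item[(i)] $x\succsim y$ if and only if $\bar x\ge\bar y$;
\item[(ii)] $\overline{(w,x)}=\bar x+[w]$;
\item[(iii)] for all $p,q\in L$ there are $g\in G$ and $x,y\in X$ with $p+g=\bar x$ and $q+g=\bar y$.
\end{enumerate}
\end{lemma}

The next lemma turns representability into an algebraic restriction.

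\begin{lemma}\label{L2}
Let $p<q$ in $L$, and let $K$ be a subgroup of $G$.
Suppose that every $g\notin K$ satisfies $p+g\ge q$ or $q+g\le p$.
Then $G/K$ is countable.
\end{lemma}

\begin{proof}
The hypothesis is unchanged when $p$ and $q$ are translated together.
By Lemma \ref{L1}(iii) we may therefore assume $p=\bar x$ and $q=\bar y$.
By stationarity, the real interval
\[
 I_a=\bigl(W(a,x),W(a,y)\bigr)
\]
is non-empty for every $a\in Y$.
If $[a]-[c]\notin K$, the hypothesis gives $(a,x)\succsim(c,y)$ or $(c,x)\succsim(a,y)$, so $I_a$ and $I_c$ are disjoint.
A family of disjoint non-empty open intervals of $\R$ is countable.
Hence the generators $[a]$ lie in countably many cosets of $K$.
These cosets generate $G/K$, which is therefore countable.
\end{proof}

We now describe where the headcounts come from.
For an upper set $U\subseteq L$, let $G_U=\{g:U+g=U\}$.
Call $U$ \emph{thin} if $\Gamma_U=G/G_U$ is countable, that is, if $U$ has countably many translates.
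Upper sets are totally ordered by inclusion, so $\Gamma_U$ is an ordered group under
\[
 g+G_U\ge h+G_U\quad\Longleftrightarrow\quad U+g\subseteq U+h.
\]
For thin $U$, define
\begin{equation}\label{eq:VU}
 V_U(x)=\{g+G_U:\bar x\in U+g\},\qquad u_U(a)=[a]+G_U .
\end{equation}
Then $V_U(x)$ is a lower set of $\Gamma_U$, and \eqref{eq:score} follows from Lemma \ref{L1}(ii).
Thus $V_U$ is a headcount.

This headcount has both properties in (R1).
The first holds because each $U+g$ is an upper set.
For the second, suppose that $(w,x)\succsim(w',x)$ for all $x$, and put $g=[w]-[w']$.
Then $\bar x+g\ge\bar x$ for all $x$.
Every point of $L$ is a translate of some $\bar x$, so $p+g\ge p$ for all $p\in L$.
Hence $U+g\subseteq U$, which says that $u_U(w)\ge u_U(w')$.

Thin sets can be produced as follows.
Fix $p\in L$ and $e\in G$ with $p+e>p$, and put
\[
 O_e=\{r\in L: p-ke\le r\le p+ke\ \text{ for some } k\in\N\},\qquad
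 H_e=\{g\in G:p+g\in O_e\}.
\]
We call $O_e$ a \emph{block}.
It is convex.
If $r\in O_e$, then $r+g$ lies between $(p+g)-ke$ and $(p+g)+ke$ for some $k$.
Consequently $r+g\in O_e$ if and only if $g\in H_e$.
It follows that $H_e$ is a subgroup, that $O_e+g=O_e$ for $g\in H_e$, and that $O_e+g$ lies entirely above or entirely below $O_e$ for $g\notin H_e$.
Lemma \ref{L2}, applied to $p<p+e$, shows that $G/H_e$ is countable.
The upper sets
\[
 U_e^-=\{r:r\ge r'\text{ for some } r'\in O_e\},\qquad
 U_e^+=\{r:r>r'\text{ for all } r'\in O_e\}
\]
are fixed by $H_e$, so both are thin.
Moreover, $O_e=U_e^-\setminus U_e^+$.

The main step shows that two welfare levels which no thin set separates lie in a block on which welfare is measured by real numbers additively.

\begin{lemma}\label{L3}
Let $p<q$ in $L$.
At least one of the following holds.
\begin{enumerate}
\item[(A)] Some thin upper set contains $q$ but not $p$.
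\item[(B)] There are a block $O_e$ containing $p$ and $q$, a homomorphism $\tau:G\to\R$, and a strictly increasing function $v:O_e\to\R$ such that $v(r+h)=v(r)+\tau(h)$ for all $r\in O_e$ and $h\in H_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (A) fails.
All blocks in this proof are formed at the point $p$.
Whenever $p+h>p$, the thin set $U_h^+$ omits $p$, and hence also omits $q$.
Therefore
\begin{equation}\label{eq:reach}
 p+h>p\quad\Longrightarrow\quad q\le p+kh\ \text{ for some } k\in\N.
\end{equation}
Let $K=\{g:p+g=p\}$.
The upper set $\{r:r>p\}$ contains $q$ but not $p$, so it is not thin.
Since it is fixed by $K$, the group $G/K$ is uncountable.
By Lemma \ref{L2}, some $g\notin K$ satisfies $p+g<q$ and $q+g>p$.
The second inequality says that $p-g<q$.
Taking $e$ to be whichever of $g$ and $-g$ moves $p$ upwards, we obtain
\[
 p<p+e<q.
\]
By \eqref{eq:reach}, $q\in O_e$.

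Order $H_e/K$ by the position of $p+h$ in $L$.
This makes it an ordered group in which every element is bounded above by a multiple of $e$.
By \eqref{eq:reach} and $p+e<q$, every positive element has a multiple that exceeds $e$.
So $H_e/K$ is Archimedean.
By H\"older's theorem there is a homomorphism $\tau:H_e\to\R$ with
\[
 \tau(h)\ge0\quad\Longleftrightarrow\quad p+h\ge p\qquad(h\in H_e).
\]
Extend $\tau$ to $G$, and for $r\in O_e$ put
\[
 v(r)=\sup\{\tau(h):h\in H_e,\ p+h\le r\}.
\]
By the definition of $O_e$, this set is non-empty and bounded above.
The function $v$ is non-decreasing, and $v(r+h)=v(r)+\tau(h)$ for $h\in H_e$.

Suppose that $v(r)=v(r')$ for some $r<r'$ in $O_e$.
Let $g\notin K$.
If $g\notin H_e$, then $O_e+g$ lies above or below $O_e$, so $r+g>r'$ or $r'+g<r$.
If $g\in H_e$, then $\tau(g)\ne0$, so $v(r+g)>v(r')$ or $v(r'+g)<v(r)$, and the same conclusion follows.
Lemma \ref{L2}, applied to $r<r'$, now makes $G/K$ countable, a contradiction.
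Hence $v$ is strictly increasing.
\end{proof}

\begin{proposition}\label{P1}
Let $Y$ be any non-empty subset of $\R$.
A SWO on $Y^{\N}$ is stationary, finitely anonymous and representable if and only if it is generated by a hierarchy.
In that case the hierarchy can be chosen to be regular.
\end{proposition}

\begin{proof}
\noindent\textbf{Sufficiency.}
Let a hierarchy generate $\succsim$.
Since $V_n(w,x)=u_n(w)+V_n(x)$, each score is unchanged by finite permutations.
Since translations are strictly increasing, $V_n(a,x)$ and $V_n(a,y)$ compare as $V_n(x)$ and $V_n(y)$ do.
So $\succsim$ is finitely anonymous and stationary.

To obtain a representation, give each score countably many \emph{marks}.
The marks of a headcount are the elements $\gamma\in\Gamma_n$, and $x$ \emph{passes} $\gamma$ if $\gamma\in V_n(x)$.
The marks of a Ramsey sum are the rational numbers, and $x$ passes $\gamma$ if $V_n(x)>\gamma$.
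In both cases $V_n(x)>V_n(y)$ if and only if $x$ passes some mark that $y$ does not pass.
For each $n$, each tie class $Z$ at stage $n$ on which $V_n$ is non-constant, and each mark $\gamma$ of $V_n$, let
\[
 A(n,Z,\gamma)=\{x\in X:x\succsim z\ \text{ for some } z\in Z\text{ that passes }\gamma\}.
\]
There are countably many such sets.
List them as $A_1,A_2,\ldots$ and put
\[
 W(x)=\sum_k 2^{-k}\,\mathbf 1_{A_k}(x).
\]
If $x\succsim y$, every $A_k$ that contains $y$ contains $x$, so $W(x)\ge W(y)$.
Suppose that $x\succ y$, with the first difference at stage $n$.
Let $Z$ be their common tie class at that stage, and let $\gamma$ be a mark passed by $x$ but not by $y$.
Every $z\in Z$ that passes $\gamma$ satisfies $z\succ y$.
Hence $A(n,Z,\gamma)$ contains $x$ but not $y$, and $W(x)>W(y)$.

\medskip
\noindent\textbf{Necessity: construction of the scores.}
Let $W$ be stationary and finitely anonymous, and let $S=W(X)$.
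A \emph{jump} is a pair $s<s'$ in $S$ with no point of $S$ strictly between them; there are countably many jumps.
Let $S_0$ consist of a countable dense subset of $S$ and the endpoints of all jumps.
For any $s<s'$ in $S$, the interval $[s,s']$ contains two points of $S_0$.
This follows from density if $(s,s')$ contains two points of $S$, and otherwise $[s,s']$ contains a jump.
Hence there is a countable family $\mathcal P$ of pairs $p<q$ in $L$ such that
\begin{equation}\label{eq:pairs}
 y\succ x\quad\Longrightarrow\quad \bar x\le p<q\le\bar y\ \text{ for some }(p,q)\in\mathcal P.
\end{equation}

Apply Lemma \ref{L3} to each pair in $\mathcal P$.
If (A) holds, with thin set $U$, the pair contributes the headcount $V_U$ of \eqref{eq:VU}.
Otherwise (B) holds, and the pair contributes three consecutive scores: the headcounts $V_{U_e^-}$ and $V_{U_e^+}$, followed by
\begin{equation}\label{eq:ramsey}
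 V(x)=\begin{cases}
 \tau(g)+v(\bar x-g)&\text{if }\bar x\in O_e+g\text{ with } g\in G,\\
 -\infty&\text{if $\bar x$ lies in no translate of } O_e.
 \end{cases}
\end{equation}
Two admissible choices of $g$ differ by an element of $H_e$, so they give the same value.
By Lemma \ref{L1}(ii), $V$ is a Ramsey sum with weight $u(a)=\tau([a])$.
Its domain is non-empty by Lemma \ref{L1}(iii).
Since $v$ is strictly increasing, $V$ represents $\succsim$ on each set $\{x:\bar x\in O_e+g\}$.

Enumerate $\mathcal P$ and list the contributions in turn, obtaining $V_1,V_2,\ldots$.
If $\mathcal P$ is finite, complete the sequence with constant headcounts over the trivial group.

\medskip
\noindent\textbf{Necessity: the scores generate $\succsim$.}
Each score depends on $x$ only through $\bar x$, so indifferent streams have equal scores.
We also note the following consequence of $O_e+g=(U_e^-+g)\setminus(U_e^++g)$:
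if both $V_{U_e^-}$ and $V_{U_e^+}$ agree on $x$ and $y$, then $\bar x$ and $\bar y$ belong to exactly the same translates of $O_e$.

Let $y\succ x$, and choose $(p,q)$ as in \eqref{eq:pairs}.
In case (A), $\bar y\in U$ and $\bar x\notin U$, so $V_U(x)\ne V_U(y)$.
In case (B), $\bar y\in U_e^-$ and $\bar x\notin U_e^+$.
If the two headcounts agree on $x$ and $y$, then $\bar x,\bar y\in O_e$, and the Ramsey sum differs.
Thus some score differs on $x$ and $y$.

Consider the first score that does.
If it is a headcount, it favors $y$, because each $V_U$ is non-decreasing with respect to $\succsim$.
If it is a Ramsey sum, the two headcounts just before it agree on $x$ and $y$.
Since the sum is not $-\infty$ at both streams, $\bar x$ and $\bar y$ lie in the same translate of its block.
There the sum represents $\succsim$, so it favors $y$.
This proves that the sequence generates $\succsim$, and it also proves (R2).

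\medskip
\noindent\textbf{Necessity: the sequence is a regular hierarchy.}
Of two distinct tie classes at stage $n$, one is ranked entirely above the other.
A class on which $V_n$ is non-constant contains streams $y\succ x$, and so yields a non-empty interval $(W(x),W(y))$.
Distinct classes yield disjoint intervals.
Hence there are countably many such classes, and the sequence is a hierarchy.

Property (R1) was verified after \eqref{eq:VU}.
For (R3), let $V_n$ be the sum \eqref{eq:ramsey} and take $V_m=V_{U_e^-}$.
If $O_e+g$ lies above $O_e$, then $U_e^-+g$ is a proper subset of $U_e^-$; if it lies below, $U_e^-+g$ is a proper superset.
So $\Gamma_m=G/H_e$, ordered in the same way as the translates of $O_e$.
Put $\beta(x)=g+H_e$ when $\bar x\in O_e+g$.
Then (b) follows from Lemma \ref{L1} and the convexity of the translates.
For (a), let $x\in D_n$.
If $u_m(w)\ne u_m(w')$, the welfare levels of $(w,x)$ and $(w',x)$ lie in different translates, which are ordered as $u_m(w)$ and $u_m(w')$ are.
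If $u_m(w)=u_m(w')$, they lie in the same translate, and the comparison is decided by $V_n(w,x)-V_n(w',x)=u_n(w)-u_n(w')$.
\end{proof}

\section{The necessity of thresholds}\label{sec:4}

Inserting a generation at level $b$ does not change the stream $b_{\con}$.
A Ramsey sum that is finite at $b_{\con}$ must therefore give zero weight to $b$.
This severely limits the use of Ramsey sums under restricted dominance.

\begin{lemma}\label{L4}
Let $V_n$ be a Ramsey sum in a regular hierarchy.
Among the levels $b$ at which restricted dominance holds, at most one has $b_{\con}\in D_n$.
\end{lemma}

\begin{proof}
Let $b<c$ with $b_{\con},c_{\con}\in D_n$.
By (R3)(a), with $w=(b)$ and $w'$ empty, the ranking of $(b,x)$ against $x$ is the same for all $x\in D_n$.
Since $(b,b_{\con})=b_{\con}$, we get $(b,c_{\con})\sim c_{\con}$.
So restricted dominance fails at $c$.
\end{proof}

When the weight of a headcount is non-decreasing, its level sets are countably many intervals.
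The weight of a generation then depends only on its position relative to countably many thresholds.

\begin{proposition}\label{P2}
Let $Y=[0,1]$, and let $W$ be a monotone SWF satisfying stationarity, finite anonymity and restricted dominance.
There are a countable family $\mathcal C$ of headcounts with non-decreasing weights and a countable set $E\subset[0,1]$ such that the following hold for every $b\in[0,1]\setminus E$.
\begin{enumerate}
\item[(i)] If at least one of the streams $x,y$ converges to $b$, then
\[
 W(x)\ge W(y)\quad\Longleftrightarrow\quad V(x)\ge V(y)\ \text{ for every } V\in\mathcal C.
\]
\item[(ii)] For every $a\in[0,b)$ there are levels $a<a_1<a_2<\theta<b$ such that
\[
 W(\underbrace{a_1,\ldots,a_1}_{k},\theta+\varepsilon,b_{\con})
 >W(\underbrace{a_2,\ldots,a_2}_{k},\theta-\varepsilon,b_{\con})
\]
for all $k\in\N$ and all $\varepsilon$ with $0<\varepsilon<\min\{\theta-a_2,\,b-\theta\}$.
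\end{enumerate}
\end{proposition}

\begin{proof}
Take a regular hierarchy for $W$, and let $\mathcal C$ be the family of its headcounts.
Their weights are non-decreasing, by monotonicity and (R1).
Let $E_0$ consist of $0$, $1$ and the endpoints of all level sets of these weights.
Then $E_0$ is countable, and each of these weights is constant on a neighborhood of every $b\notin E_0$.

\begin{claim}\label{C1}
For each Ramsey sum $V_n$, only countably many $b\notin E_0$ are limits of streams in $D_n$.
\end{claim}

\begin{proof}
Take $V_m$ and $\beta$ from (R3), and suppose that there are uncountably many such $b$.
Each is interior to a level set $J$ of $u_m$.
By deleting initial terms, we can choose a stream in $D_n$ that converges to $b$ and has all its terms in $J$.
There are countably many level sets and countably many values of $\beta$.
So two of the chosen streams, $x\to b$ and $y\to b'$ with $b<b'$, have the same $J$ and satisfy $\beta(x)=\beta(y)$.
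If $\gamma$ is the value of $u_m$ on $J$, then
\[
 \beta(\sigma^sx)=\beta(x)-s\gamma,\qquad \beta(\sigma^ty)=\beta(x)-t\gamma .
\]
Fix $c,c'$ with $b<c<c'<b'$.
By monotonicity, for all large $s$ and $t$,
\[
 \sigma^ty\succsim c'_{\con}\succsim c_{\con}\succsim\sigma^sx.
\]
Hence $-t\gamma\ge-s\gamma$ for all large $s$ and $t$, which forces $\gamma=0$.
Now $\beta(\sigma^sx)=\beta(\sigma^ty)$, so (R3)(b) puts both $c_{\con}$ and $c'_{\con}$ in $D_n$.
This contradicts Lemma \ref{L4}.
\end{proof}

Let $E$ be the union of $E_0$ and the countable sets given by Claim \ref{C1}, and fix $b\notin E$.

\medskip
\noindent\textbf{Part (i).}
The implication from left to right is (R1).
Conversely, suppose that $W(y)>W(x)$.
One of the two streams belongs to no $D_n$.
By (R2), the first score that differs on them is a headcount, and it favors $y$.

\medskip
\noindent\textbf{Part (ii).}
Choose $a'\in(a,b)$.
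By restricted dominance and part (i), some $V\in\mathcal C$, with weight $u$, satisfies $V(a',b_{\con})<V(b_{\con})$.
The function
\[
 \varphi(c)=V(c,b_{\con})=u(c)+V(b_{\con})
\]
is non-decreasing, is constant near $b$, and satisfies $\varphi(a')<\varphi(b)$.
So $\theta=\inf\{c:\varphi(c)\ge\varphi(b)\}$ lies in $[a',b)$, and $\varphi(\theta-\varepsilon)<\varphi(b)\le\varphi(\theta+\varepsilon)$ whenever $\varepsilon>0$ and $\theta\pm\varepsilon\in Y$.
Since $u$ has countable range, there are $a_1<a_2$ in $(a,a')$ with $u(a_1)=u(a_2)$.
The values of $V$ at the two streams in (ii) are therefore
\[
 k\,u(a_1)+\varphi(\theta+\varepsilon)>k\,u(a_2)+\varphi(\theta-\varepsilon).
\]
By (R1), the first stream is strictly preferred.
\end{proof}

\begin{remark}
In part (ii), arbitrarily many generations each lose the fixed amount $a_2-a_1$, and one richer generation gains the arbitrarily small amount $2\varepsilon$.
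For large $k$, the change lowers both the total and the minimum of the utilities affected.
Every SWF satisfying the four axioms of Proposition \ref{P2} strictly approves some changes of this form.
\end{remark}

\section{The transfer principle}\label{sec:5}

One might hope to escape these judgments by giving up anonymity.
The next lemma shows that the transfer principle brings anonymity back.
Its proof borrows the idea of a regenerative heat exchanger, in which two bodies almost exchange temperatures through a series of intermediate reservoirs, although heat only flows from hot to cold.
Here the reservoirs are additional generations, and stationarity allows us to remove them afterwards.

\begin{lemma}\label{L5}
Let $Y=(0,1)$.
Every SWF satisfying stationarity and the weak Pigou--Dalton principle is finitely anonymous.
\end{lemma}

\begin{proof}
Finite permutations are products of transpositions.
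It is therefore enough to consider a stream $x$ with $x_i=a<c=x_j$ and the stream $y$ obtained by exchanging these two entries.
Choose $\lambda,\mu,\rho$ with
\[
 0<\lambda<\lambda+\rho<a<c<\mu-\rho<\mu<1,
\]
and define the lists $w^s=(\lambda+s,\mu-s)$ for $s\in[0,\rho]$.
We first show that
\begin{equation}\label{eq:swap}
 (w^{s'},y)\succsim(w^s,x)\qquad\text{whenever } 0\le s<s'\le\rho.
\end{equation}

Choose an integer $N\ge4$ so large that $\varepsilon=(c-a)/N$ satisfies $3\varepsilon<s'-s$.
Let $\eta=(\eta_3,\ldots,\eta_{N-1})$, where
\[
 \eta_k=a+\bigl(k-\tfrac32\bigr)\varepsilon\in(a,c),
\]
and start from the stream $(\eta,w^s,x)$.
Call the generation holding $\eta_k$ \emph{helper $k$}.
Call the two generations of $w^s$ the \emph{sink} and the \emph{source}, respectively.
Let $P$ and $R$ be the generations that start with the entries $x_i=a$ and $x_j=c$.
Make the following transfers.
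\begin{enumerate}
\item For $k=N-1,N-2,\ldots,3$, generation $R$ gives $\varepsilon$ to helper $k$.
After this transfer $R$ has $a+k\varepsilon$ and the helper has $a+(k-\frac12)\varepsilon$.
\item Generation $R$ gives $3\varepsilon$ to the sink.
Then $R$ has $a$ and the sink has $\lambda+s+3\varepsilon<a$.
\item For $k=3,4,\ldots,N-1$, helper $k$ gives $\varepsilon$ to $P$.
After this transfer the helper is back at $a+(k-\frac32)\varepsilon$ and $P$ has $a+(k-2)\varepsilon$.
\item The source gives $3\varepsilon$ to $P$.
Then $P$ has $c$ and the source has $\mu-s-3\varepsilon>c$.
\item The source gives $s'-s-3\varepsilon$ to the sink.
Then they have $\mu-s'$ and $\lambda+s'$, respectively.
\end{enumerate}
After every transfer the donor is still strictly richer than the recipient, so the weak Pigou--Dalton principle applies at each step.
The final stream is $(\eta,w^{s'},y)$.
Thus $(\eta,w^{s'},y)\succsim(\eta,w^s,x)$, and removing $\eta$ by stationarity gives \eqref{eq:swap}.

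Suppose that $x\succ y$.
By stationarity, the intervals
\[
 \bigl(W(w^s,y),W(w^s,x)\bigr),\qquad s\in[0,\rho],
\]
are non-empty.
By \eqref{eq:swap}, they are pairwise disjoint.
This is impossible, since there are uncountably many of them.
Hence $y\succsim x$.
The argument did not use the order of the dates $i$ and $j$, so it also applies with $x$ and $y$ interchanged.
Therefore $x\sim y$.
\end{proof}

The transfer principle gives $(a+\varepsilon,c,x)\succsim(a,c+\varepsilon,x)$ whenever $a<a+\varepsilon<c<c+\varepsilon$.
For a function $f$ from $(0,1)$ to an ordered group, the corresponding condition is
\begin{equation}\label{eq:inc}
 f(a+\varepsilon)-f(a)\ge f(c+\varepsilon)-f(c)
 \qquad\text{whenever } 0<a<a+\varepsilon<c<c+\varepsilon<1.
\end{equation}

\begin{lemma}\label{L6}
Let $f$ map $(0,1)$ into a countable ordered group and satisfy \eqref{eq:inc}.
Let $b\in(0,1)$, and suppose that $f(a)\le f(b)$ for all $a<b$.
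Then $f$ is constant on $(0,b]$.
\end{lemma}

\begin{proof}
Let $0<a<a'<b$.
Divide $[a,a']$ into equal steps of length $\varepsilon<b-a'$.
By \eqref{eq:inc}, the increment of $f$ over each step is at least $f(b)-f(b-\varepsilon)\ge0$.
So $f$ is non-decreasing on $(0,b]$.

Now fix $a\in(0,b)$.
Since the range is countable, $f(a_1)=f(a_2)$ for some $0<a_1<a_2<a$, and so $f$ is constant on $[a_1,a_2]$.
Divide $[a,b]$ into equal steps of length $\varepsilon\le a_2-a_1$.
By \eqref{eq:inc}, the increment over each step is at most $f(a_1+\varepsilon)-f(a_1)=0$.
Hence $f(b)\le f(a)$, and so $f(a)=f(b)$.
\end{proof}

\begin{proposition}\label{P3}
Let $Y=[0,1]$ or $Y=(0,1)$.
\begin{enumerate}
\item[(i)] If a SWF satisfies stationarity and the weak Pigou--Dalton principle, then restricted dominance holds at only countably many levels.
In particular, no SWF satisfies stationarity, restricted dominance and the weak Pigou--Dalton principle.
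\item[(ii)] For every countable set $B\subset Y$ of positive levels, there is a monotone, strongly anonymous, stationary SWF satisfying the weak Pigou--Dalton principle for which $B$ is exactly the set of positive levels at which restricted dominance holds.
\end{enumerate}
\end{proposition}

\begin{proof}
\noindent\textbf{Part (i).}
Restricting the SWF to $(0,1)^{\N}$ preserves the two axioms, and preserves restricted dominance at every level in $(0,1)$ at which it held.
So we may assume that $Y=(0,1)$.
By Lemma \ref{L5} and Proposition \ref{P1}, the induced SWO is generated by a regular hierarchy.

Suppose that restricted dominance holds at $b$, and let $V_n$ be a headcount of this hierarchy.
Put $T=V_n(b_{\con})$ and $K=\{\gamma\in\Gamma_n:\gamma+T=T\}$.
Ordering the cosets $\gamma+K$ by inclusion of the sets $\gamma+T$ makes $\Gamma_n/K$ a countable ordered group.
Let $f(a)=u_n(a)+K$.
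For all lists $w,w'$,
\[
 f(w)\ge f(w')\quad\Longleftrightarrow\quad V_n(w,b_{\con})\ge V_n(w',b_{\con}).
\]
By (R1), the transfer principle gives \eqref{eq:inc}, and restricted dominance at $b$ gives $f(a)\le f(b)$ for $a<b$.
Lemma \ref{L6} now shows that
\[
 V_n(a,b_{\con})=V_n(b_{\con})\qquad\text{for all } a\in(0,b).
\]
This holds for every headcount of the hierarchy.
Yet $b_{\con}\succ(b/2,b_{\con})$, so the first score that differs on these two streams is a Ramsey sum.
By (R2), $b_{\con}$ lies in its domain.
By Lemma \ref{L4}, each of the countably many Ramsey sums accounts in this way for at most one level $b$.

\medskip
\noindent\textbf{Part (ii).}
Write $\ell(x)=\liminf_t x_t$.
For each $b\in B$, put
\[
 V^b(x)=\begin{cases}
 \sum_{t=1}^{\infty}\min\{x_t-b,0\}&\text{if }\ell(x)=b,\\
 -\infty&\text{otherwise.}
 \end{cases}
\]
This is a Ramsey sum with the concave, non-decreasing weight $a\mapsto\min\{a-b,0\}$.
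Take $V_1=\ell$, followed by the sums $V^b$ in any enumeration, and by zero Ramsey sums if $B$ is finite.
Each $V^b$ is non-constant on only one tie class, namely $\{x:\ell(x)=b\}$.
So the sequence is a hierarchy, and by Proposition \ref{P1} it generates a stationary, representable SWO.

Every score is invariant under all permutations, which gives strong anonymity.
If $x\ge y$, then either $\ell(x)>\ell(y)$, or $\ell(x)=\ell(y)$ and $V^b(x)\ge V^b(y)$ for all $b\in B$.
This gives monotonicity.
A Pigou--Dalton transfer leaves $\ell$ unchanged and, by concavity, lowers no $V^b$.
Finally, for $a<b$ we have $b_{\con}\succ(a,b_{\con})$ if $b\in B$, and $b_{\con}\sim(a,b_{\con})$ otherwise.
\end{proof}

\begin{remark}
Each hypothesis of the impossibility result is needed, even in the presence of monotonicity and strong anonymity.
The SWF of \citet{DLR2026} satisfies stationarity and restricted dominance.
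The SWF $\inf_t x_t$ satisfies restricted dominance and the transfer principle.
The SWF $\ell(x)$ satisfies stationarity and the transfer principle.
The lexicographic order on the pairs $\bigl(\ell(x),\sum_t\min\{x_t-\ell(x),0\}\bigr)$ satisfies all three axioms, and so is not representable.
\end{remark}

We close by describing the monotone SWFs that remain once restricted dominance is given up.

\begin{proposition}\label{P4}
Let $Y=(0,1)$ and let $W$ be a monotone SWF.
Then $W$ satisfies stationarity and the weak Pigou--Dalton principle if and only if its SWO is generated by a hierarchy in which every headcount has a constant weight and every Ramsey sum has a concave, non-decreasing weight.

In that case there is a countable family $\mathcal U$ of concave, non-decreasing functions from $(0,1)$ to $\R$ with the following property.
For every $z\in X$ there is $u\in\mathcal U$ such that, for all $x,y$ that agree with $z$ at all but finitely many dates,
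\begin{equation}\label{eq:util}
 W(x)\ge W(y)\quad\Longleftrightarrow\quad\sum_{t=1}^{\infty}\bigl(u(x_t)-u(y_t)\bigr)\ge0.
\end{equation}
\end{proposition}

\begin{proof}
\noindent\textbf{Sufficiency.}
Stationarity follows from Proposition \ref{P1}.
A Pigou--Dalton transfer changes no headcount with a constant weight and lowers no Ramsey sum with a concave weight.
So it does not lower $W$.

\medskip
\noindent\textbf{Necessity.}
By Lemma \ref{L5} and Proposition \ref{P1}, there is a regular hierarchy for $W$.
By (R1), the weight of each headcount is non-decreasing and satisfies \eqref{eq:inc}.
By Lemma \ref{L6}, it is constant on $(0,b]$ for every $b<1$, and hence constant.

Let $V_n$ be a Ramsey sum.
Since the weights of the headcounts are constant, (R3)(a) gives
\begin{equation}\label{eq:equal}
 (w,x)\succsim(w',x)\quad\Longleftrightarrow\quad u_n(w)\ge u_n(w')
\end{equation}
for all $x\in D_n$ and all lists $w,w'$ of equal length.
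As $D_n\ne\emptyset$, the weight $u_n$ is non-decreasing and satisfies \eqref{eq:inc}.
To see that it is continuous, fix $0<a<c<1$ and put $\varepsilon=(c-a)/(k+1)$ for a large integer $k$.
Apply \eqref{eq:inc} to each of the $k$ steps of length $\varepsilon$ in $[a,c-\varepsilon]$ and add the inequalities.
We obtain
\[
 0\le k\,\bigl(u_n(c+\varepsilon/2)-u_n(c-\varepsilon/2)\bigr)\le u_n(c)-u_n(a).
\]
Letting $k\to\infty$ shows that $u_n$ is continuous at $c$.
Letting $c$ decrease to $a+\varepsilon$ in \eqref{eq:inc} then gives midpoint concavity.
A continuous midpoint-concave function is concave.

\medskip
\noindent\textbf{Finite changes.}
Let $\mathcal U$ consist of the zero function and the weights of the Ramsey sums in this regular hierarchy.
Streams $x,y$ as in the statement can be written as $(w,z')$ and $(w',z')$, where $z'$ is a tail of $z$ and the lists have equal length.
If $z\in D_n$ for some $n$, then $z'\in D_n$, and \eqref{eq:equal} gives \eqref{eq:util} with $u=u_n$.
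If $z$ lies in no $D_n$, then neither do $x$ and $y$.
All headcounts agree on $x$ and $y$, so by (R2) all scores do.
Then \eqref{eq:util} holds with $u=0$.
\end{proof}

\begin{remark}
\citet{Ramsey1928} introduced a bliss level in order to make undiscounted sums converge.
Under the axioms of Proposition \ref{P4}, satiation is a consequence.
Let $u$ be the function in \eqref{eq:util} for $z=b_{\con}$.
By Proposition \ref{P3}, for all but countably many $b$ there is $a<b$ with $u(a)=u(b)$.
Being concave and non-decreasing, $u$ is then constant on $[a,1)$.
\end{remark}

\begin{remark}
Lemma \ref{L5} and Proposition \ref{P4} do not extend to $Y=[0,1]$.
The SWF
\[
 W(x)=-\sum_{t=1}^{\infty}2^{-t}\,\mathbf 1_{\{x_t=0\}}
\]
is monotone and stationary.
It satisfies the weak Pigou--Dalton principle, because a transfer never creates a zero.
It is not finitely anonymous.
\end{remark}

\section{Conclusion}\label{sec:6}

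Proposition \ref{P1} shows that stationary, finitely anonymous SWFs are built from only two ingredients, headcounts and Ramsey sums.
When utilities range over the unit interval, each ingredient has a cost.
The Ramsey sums of a regular hierarchy can deliver restricted dominance at only countably many levels.
Headcounts can deliver it at every level, as \citet{DLR2026} discovered, but only by approving some transfers from poorer to richer generations.
The thesis of \citet{ABM2021}, that stationarity contradicts intergenerational equity, therefore holds without any continuity condition for SWFs satisfying restricted dominance, once equity is understood as the weak Pigou--Dalton principle.

\appendix
\section*{Appendix: Construction of the ordered set $L$ in Lemma \ref{L1}}

Every element of $G$ has the form $[w]-[w']$ for some lists $w,w'$.
Define a relation on $X\times G$ by
\[
 \langle x,g\rangle\succeq\langle y,h\rangle
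 \quad\Longleftrightarrow\quad
 (w,x)\succsim(w',y),\quad\text{where }[w]-[w']=g-h.
\]
The choice of lists does not matter.
If $[w]-[w']=[\xi]-[\xi']$, then $(\xi',w)$ is a rearrangement of $(w',\xi)$.
Using stationarity, then finite anonymity, and then stationarity again,
\begin{align*}
 (w,x)\succsim(w',y)
 &\quad\Longleftrightarrow\quad(\xi',w,x)\succsim(\xi',w',y)\\
 &\quad\Longleftrightarrow\quad(w',\xi,x)\succsim(w',\xi',y)\\
 &\quad\Longleftrightarrow\quad(\xi,x)\succsim(\xi',y).
\end{align*}

The relation $\succeq$ is unchanged when the same element of $G$ is added to both second components.
Given finitely many pairs, we can add a common element so that all their second components have the form $[w]$.
Pairs $\langle x,[w]\rangle$ are ranked exactly as the streams $(w,x)$ are.
Hence $\succeq$ is complete and transitive.

Let $L$ be the set of equivalence classes of $\succeq$, with the induced total order.
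Let $G$ act by addition in the second component, and let $\bar x$ be the class of $\langle x,0\rangle$.
Each element of $G$ acts as a strictly increasing bijection.
Property (i) is the definition of $\succeq$ with empty lists.
Property (ii) holds because $\langle x,[w]\rangle$ and $\langle(w,x),0\rangle$ are equivalent.
Property (iii) follows from (ii) and the common translation just described. \qed

\begin{thebibliography}{99}

\bibitem[Alcantud(2013)]{Alcantud2013}
Alcantud, J.C.R. (2013).
The impossibility of social evaluations of infinite streams with strict inequality aversion.
\emph{Economic Theory Bulletin} 1, 123--130.

\bibitem[Alcantud et~al.(2022)]{AMV2022}
Alcantud, J.C.R., Mariotti, M., and Veneziani, R. (2022).
Sufficientarianism.
\emph{Theoretical Economics} 17, 1529--1557.

\bibitem[Asheim et~al.(2021)]{ABM2021}
Asheim, G.B., Banerjee, K., and Mitra, T. (2021).
How stationarity contradicts intergenerational equity.
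\emph{Economic Theory} 72, 423--444.

\bibitem[Asheim et~al.(2022a)]{AKZ2022a}
Asheim, G.B., Kamaga, K., and Zuber, S. (2022a).
Maximal sensitivity under Strong Anonymity.
\emph{Journal of Mathematical Economics} 103, 102768.

\bibitem[Asheim et~al.(2022b)]{AKZ2022b}
Asheim, G.B., Kamaga, K., and Zuber, S. (2022b).
Infinite population utilitarian criteria.
CESifo Working Paper 9576.

\bibitem[Basu and Mitra(2003)]{BasuMitra2003}
Basu, K. and Mitra, T. (2003).
Aggregating infinite utility streams with intergenerational equity: the impossibility of being Paretian.
\emph{Econometrica} 71, 1557--1563.

\bibitem[Dubey and Laguzzi(2026)]{DL2026}
Dubey, R.S. and Laguzzi, G. (2026).
A social welfare function satisfying anonymity and almost weak Pareto.
arXiv:2610.05253.

\bibitem[Dubey et~al.(2026)]{DLR2026}
Dubey, R.S., Laguzzi, G., and Ruscitti, F. (2026).
The existence of anonymous, stationary, monotone social welfare functions satisfying restricted dominance: an answer to an open question in intergenerational equity.
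arXiv:2610.38824.

\bibitem[Fuchs(1963)]{Fuchs1963}
Fuchs, L. (1963).
\emph{Partially Ordered Algebraic Systems}.
Pergamon Press, Oxford.

\bibitem[Glass(1981)]{Glass1981}
Glass, A.M.W. (1981).
\emph{Ordered Permutation Groups}.
Cambridge University Press, Cambridge.

\bibitem[Hara et~al.(2008)]{HSSX2008}
Hara, C., Shinotsuka, T., Suzumura, K., and Xu, Y. (2008).
Continuity and egalitarianism in the evaluation of infinite utility streams.
\emph{Social Choice and Welfare} 31, 179--191.

\bibitem[Koopmans(1960)]{Koopmans1960}
Koopmans, T.C. (1960).
Stationary ordinal utility and impatience.
\emph{Econometrica} 28, 287--309.

\bibitem[Nakada and Sakamoto(2024)]{NakadaSakamoto2024}
Nakada, S. and Sakamoto, N. (2024).
The multi-threshold generalized sufficientarianism and level-oligarchy.
RCNE Discussion Paper 13, Hitotsubashi University.

\bibitem[Pivato(2014)]{Pivato2014}
Pivato, M. (2014).
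Additive representation of separable preferences over infinite products.
\emph{Theory and Decision} 77, 31--83.

\bibitem[Ramsey(1928)]{Ramsey1928}
Ramsey, F.P. (1928).
A mathematical theory of saving.
\emph{Economic Journal} 38, 543--559.

\bibitem[Sakamoto(2012)]{Sakamoto2012}
Sakamoto, N. (2012).
Impossibilities of Paretian social welfare functions for infinite utility streams with distributive equity.
\emph{Hitotsubashi Journal of Economics} 53, 121--130.

\end{thebibliography}

\end{document}
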